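# When Gaussian Structure Replaces Nothing: Asymptotically Optimal Total Separations in Reference-Free Causal Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reference-free causal audit, each source answers conditional-independence (CI) queries exactly but may have interchanged Yes and No. If the sources form $s+1$ disconnected reporting groups, $s$ replicated answers always align them. We call an audit a *total separation* if DAG structure makes all $s$ answers unnecessary while regular-Gaussian structure saves none. A recent construction attains $s=\lfloor n/4\rfloor$ on $n$ variables. We determine how large $s$ can be when queries are elementary, have at most $k$ conditioning variables, and may be replicated by any source. The maximum is $\Theta(n^2\log k)$ for all $n\ge5$ and $2\le k\le n-2$. As $k\to\infty$, it is $(1+o(1))\,n^2\log_2k$, uniformly in $n$. The DAGs may have arbitrary latent variables, and every source but one answers only three queries, the least possible number. The main step shows that Gaussian CI structures have VC dimension $(\tfrac12+o(1))\,n^2\log_2k$ in the same regime, although they have only $\binom n2$ parameters.

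## 1 Introduction

Consider a coordinating hospital and $s$ satellite hospitals that answer disjoint lists of CI questions about one population. Each hospital either reports all of its answers correctly or reverses all of them. An auditor wants to know which hospitals use the same convention. With no assumptions on the population, she needs $s$ further answers, for instance one repeated question per satellite. A structural assumption can reduce this number, because reversing some hospitals may produce a CI pattern that the assumption forbids.

Anonymous (2027) introduced this model and showed that two natural assumptions can have opposite effects. In that paper's audit, faithfulness to a DAG removes the need for every repeated question, whereas Gaussianity is worth no more than having no assumption. The example spends four fresh variables on each satellite, so $n$ variables support $\lfloor n/4\rfloor$ satellites. *How many satellites can there be before Gaussian structure must save at least one answer, and can DAG structure still save all of them at that point?*

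A parameter count suggests an answer of order $n^2$, since a correlation matrix has $\binom n2$ free entries and each CI statement is one equation. Zero-pattern bounds for polynomials (Rónyai et al., 2001) allow an extra factor $\log k$ when queries condition on up to $k$ variables. Those bounds ignore the determinantal form of Gaussian CI equations, in which each entry has degree at most two, so one might expect the extra factor to be slack.

We show that it is attained, including its leading constant. We store an integer in almost every entry of a covariance matrix and arrange that a single CI query compares many stored integers with prescribed values. A coding argument then lets each entry control $(1-o(1))\log_2k$ answers. Finally, we turn each controlled answer into a three-query change that no pair of DAGs can produce. Our contributions are:

- **The VC dimension of Gaussian CI.** On elementary queries of order at most $k$, it is $(\frac12+o(1))n^2\log_2k$ as $k\to\infty$, uniformly in $n\ge k+2$ (Thm. 1).
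- **Three-query causal rigidity.** We give three queries and sixteen guard queries such that no two DAGs, even with latent variables, differ on all of one set and none of the other (Thm. 2).
- **The largest total separation.** Its size is $(1+o(1))n^2\log_2k$ in the same regime. The constant becomes $\frac12$ if one report vector must be compatible with every alignment (Thm. 3). At order two, the size is already $\Theta(n^2)$ (Props. 1 and 2).

## 2 Related Work

The closest work is Anonymous (2027). We take from it the auditing model, the difference-set criterion, the layout with one center and many satellites, and the idea of excluding an alias through a forbidden conditioning square. Its $\lfloor n/4\rfloor$ construction is the only earlier total separation we know. Faller & Janzing (2026) and Harviainen et al. (2026) also use graphical constraints against incorrect CI answers, with errors attached to individual tests.

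Janzing et al. (2023) treat causal models as predictors of unobserved statistical properties and bound the VC dimension of several model classes. For Gaussians, marginal queries give an immediate lower bound of $\binom n2$, and we know of no earlier superquadratic bound. Boege & Kahle (2020) note that the number of Gaussian CI structures lies between $2^{\binom n2}$ and $2^{O(n^3)}$. Boege (2021) encodes polynomial equations by vanishing almost-principal minors. Our problem requires one fixed list of minors that realizes every zero pattern.

Our upper bound is a standard counting argument in the style of Goldberg & Jerrum (1995), using the theorem of Rónyai et al. (2001). The new part is the matching construction. It uses the nearly complete graphs of Alon et al. (2013), which split into large induced matchings, and the permutation networks of Beneš (1965). Obtaining logarithmically many shattered points per parameter has a precedent in the neural networks of Maass (1994).

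## 3 Problem Setup

Logarithms are to base two, and juxtaposition of sets or variables denotes union. An *elementary query* $(uv|K)$ asks whether $X_u\perp\!\!\!\perp X_v\mid X_K$, for distinct $u,v\in[n]$ and $K\subseteq[n]\setminus\{u,v\}$. Its *order* is $|K|$. A *profile* on a query set $Q$ is a vector $Y\in\{0,1\}^Q$, where $1$ means independence. We identify binary vectors with their supports.

We compare three feasible families:

- $\mathcal F_{\rm DAG}$ contains the d-separation profiles of all *ambient DAGs*, meaning finite DAGs whose vertex sets contain $[n]$.
- $\mathcal F_{\rm G}$ contains the profiles of regular Gaussians, that is, those with positive-definite covariance.
- $\mathcal F_{\rm Bin}$ contains all profiles.

The difference set of a family is $\Delta(\mathcal F)=\{Y\oplus Y':Y,Y'\in\mathcal F\}$.

An *audit* is a bipartite source–query graph $G$ without isolated vertices. Source $j$ has a polarity $t_j\in\{0,1\}$ and reports $Y_q\oplus t_j$ on each adjacent query $q$. A *world* is a pair $(Y,t)$ with $Y\in\mathcal F$, and its *relative polarity* is $t$ up to a global flip. Suppose $G$ has $s+1$ components, with query blocks $B_0,\dots,B_s$. We call $s$ the *size* of the audit and write $B_S=\bigcup_{j\in S}B_j$.

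The *replication cost* $\mathsf A_{\mathcal F}(G)$ is the least number of source–query edges that must be added so that the reports determine relative polarity in every world. Any missing edge may be added. We use the following consequence of Prop. 1 and Cor. 1 of Anonymous (2027), with a proof included in App. B.

**Lemma 1 (The two extreme costs).** *Always $\mathsf A_{\mathcal F}(G)\le s$. Let $S$ range over the nonempty proper subsets of $\{0,\dots,s\}$.*

1. *$\mathsf A_{\mathcal F}(G)=0$ if and only if $B_S\notin\Delta(\mathcal F)$ for every $S$.*
2. *$\mathsf A_{\mathcal F}(G)=s$ if and only if, for every $S$, at least one of $B_S$ and $Q\setminus B_S$ lies in $\Delta(\mathcal F)$.*

An audit is a *total separation* if
$$\mathsf A_{\rm DAG}(G)=0\qquad\text{and}\qquad \mathsf A_{\rm G}(G)=\mathsf A_{\rm Bin}(G)=s.$$
It is *fully hidden* if some report vector is produced by Gaussian worlds with $2^s$ different relative polarities.

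Let $\mathsf T(n,k)$ be the largest size of a total separation on $n$ variables with queries of order at most $k$. Let $\mathsf T^*(n,k)$ be the largest size of a fully hidden one. The example of Anonymous (2027) gives
$$\mathsf T(n,2)\ge\mathsf T^*(n,2)\ge\lfloor n/4\rfloor.$$

A query set is *shattered* if every profile on it is Gaussian. The VC dimension $\mathsf V(n,k)$ is the largest size of a shattered set of queries of order at most $k$.

## 4 Sharp Limits for Total Evidence Separation

We first bound the size of any audit in which Gaussian structure saves nothing. We then construct a large shattered set, prove a local obstruction for DAGs, and combine the two to meet the bound.

### 4.1 Zero-Pattern Upper Bound

**Proposition 1 (Upper bounds).** *Let $2\le k\le n-2$ and $\Lambda(k)=\log k+\log\log k+8$. Then*
$$\mathsf V(n,k),\ \mathsf T^*(n,k)\le\binom n2\Lambda(k),\qquad \mathsf T(n,k)\le2\binom n2\Lambda(k).$$
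*The last bound holds for every audit of order at most $k$ with $\mathsf A_{\rm G}(G)=s$, whatever its DAG cost.*

*Proof sketch.* Keep one query from each component. If Gaussian structure saves nothing, these queries have at least $2^s$ Gaussian differences, hence at least $2^{s/2}$ Gaussian profiles. Each profile is a zero pattern of polynomials of degree at most $k+1$ in $\binom n2$ variables. App. B carries out the count.

### 4.2 Optimal Gaussian Shattering

**Theorem 1 (VC dimension of Gaussian CI).** *For every $\varepsilon>0$ there is $k_0$ such that, for all $k\ge k_0$ and $n\ge k+2$,*
$$(\tfrac12-\varepsilon)\,n^2\log k\le\mathsf V(n,k)\le(\tfrac12+\varepsilon)\,n^2\log k.$$
*The lower bound is attained by queries that all have the same two endpoints.*

*Proof sketch.* Take a nearly complete graph whose edges split into induced matchings of size $r=k^{1-o(1)}$. Store an integer $x_e$ in the covariance on each edge. A conditioning set can select one matching $e_1,\dots,e_r$ without involving any other stored value.

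A routing network on $o(n)$ further variables connects these edges in series and gives the $i$th edge a bypass of adjustable strength $\lambda_i$. The CI statement between the ends of the chain then holds exactly when
$$\prod_{i=1}^r(x_{e_i}-\lambda_i)=0.$$
Hall's theorem yields $(1-o(1))r\log r$ such tests whose outcomes can be prescribed freely. Different matchings use disjoint stored values, so their contributions add. App. C gives the full proof.

**Remark 1 (Predicting unasked CI queries).** There are at most $n!\,2^{\binom n2}$ DAGs on $[n]$, so their profiles have VC dimension $O(n^2)$ at every order. By Thm. 1 and the VC lower bound of Blumer et al. (1989), distribution-free PAC prediction of Gaussian CI answers, at small constant error and failure probability, needs $\Omega(n^2\log k)$ labeled queries.

### 4.3 All-Ambient Three-Query Rigidity

Fix distinct variables $u,v,a_1,a_2,a_3$ and a set $K$ containing none of them. Define a three-query block and a sixteen-query guard by
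$$M(uv|K)=\{(uv|Ka_i):1\le i\le3\},$$
$$\begin{aligned}N(uv|K)={}&\{(uv|K)\}\cup\{(ua_i|K),(va_i|K):1\le i\le3\}\\&\cup\{(uv|Ka_ia_j),(ua_j|Ka_i),(va_j|Ka_i):1\le i<j\le3\}.\end{aligned}$$

**Theorem 2 (Three-query rigidity).** *On these nineteen queries, neither $M(uv|K)$ nor $N(uv|K)$ is the difference of two ambient-DAG profiles.*

*Proof sketch.* In any profile, two of the three statements in $M(uv|K)$ have the same value. Under either proposed difference, the guard forces one profile to behave as a parity function of the corresponding two conditioning variables. An ancestry argument shows that d-separation cannot do this. App. D gives the full proof.

**Minimality.** In an audit with $s\ge1$ and zero DAG cost, every component has at least three queries. To see this, order the variables as $K,u,v$ followed by the rest, and delete $u\to v$ from the complete DAG. Only $u$ and $v$ are nonadjacent. A separator must contain their common parents and omit their common children, so $(uv|K)$ is the only elementary d-separation. The complete DAG has none. Thus every set of at most two queries lies in $\Delta(\mathcal F_{\rm DAG})$, and Lem. 1 applies.

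### 4.4 Asymptotically Optimal Total Separation

Take a list of distinct *base queries* $(uv|K)$, none involving $a_1,a_2,a_3$. Its *star audit* has one satellite for each base query, answering $M(uv|K)$, and one center answering the union of the guards.

**Theorem 3 (Largest total separation).** *For every $\varepsilon>0$ there is $k_0$ such that, for all $k\ge k_0$ and $n\ge k+2$,*
$$\left|\frac{\mathsf T(n,k)}{n^2\log k}-1\right|\le\varepsilon,\qquad \left|\frac{\mathsf T^*(n,k)}{n^2\log k}-\frac12\right|\le\varepsilon.$$
*Both lower bounds are attained by star audits with three queries per satellite and at most $19s$ queries in total.*

*Proof sketch.* Thm. 2 gives every star audit zero DAG cost. Adding three common Gaussian factors to the endpoints in Thm. 1 lets each shattered query switch its three-query block while all guard statements stay false. This gives the bound for $\mathsf T^*$.

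One more variable creates a second copy of the list. One Gaussian controls the first copy and another controls the second, so their difference can flip any set of satellites. This doubles the size and meets Prop. 1. App. D gives the construction.

**Remark 2 (Adaptive auditors).** In a fully hidden audit, one report vector leaves $2^s$ alignments possible. A Gaussian auditor who must always be correct therefore needs $s$ further answers in the worst case. This holds even if she sees the reports first and asks arbitrary Yes/No questions adaptively.

## 5 An Explicit Order-Two Construction

A quadratic separation already exists at the conditioning order used by Anonymous (2027), with rational covariance matrices.

**Proposition 2 (Order two).** *For $n\ge5$, $\mathsf T^*(n,2)\ge\binom{n-3}2$. Consequently, $\mathsf T(n,k)$ and $\mathsf T^*(n,k)$ are $\Theta(n^2\log k)$, with absolute constants, for all $n\ge5$ and $2\le k\le n-2$.*

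*Proof.* Use the star audit of all $(uv|\varnothing)$ with $u,v\notin\{a_1,a_2,a_3\}$. Let $\rho=1/(2n)$ and select any set of these pairs. Give $\Sigma$ unit diagonal, and set $\Sigma_{ua_i}=\rho$ and $\Sigma_{a_ia_j}=0$ for $i\ne j$. Set $\Sigma_{uv}=\rho^2$ for selected pairs and $\Sigma_{uv}=\rho^2/2$ for the others. This matrix is strictly diagonally dominant, hence positive definite.

Given $S\subseteq\{a_1,a_2,a_3\}$, the conditional covariance of $u,v$ is $\Sigma_{uv}-|S|\rho^2$. That of $u,a_j$ is $\rho$ when $a_j\notin S$. The true queried statements are therefore exactly the blocks of the selected satellites. By Lem. 7 in App. D, the audit is a fully hidden total separation.

For the last claim, use this bound when $k$ is bounded, Thm. 3 when $k$ is large, and Prop. 1 throughout. ∎

On twenty variables, this gives a total separation of size $136$, compared with $\lfloor20/4\rfloor=5$.

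## 6 Conclusion

As the conditioning order $k$ grows, DAG structure can replace $(1+o(1))n^2\log k$ answers in an audit where Gaussian structure replaces none, and this is asymptotically optimal. The upper bound concerns total separations. It does not bound $\mathsf A_{\rm G}-\mathsf A_{\rm DAG}$ in audits where Gaussian structure saves some answers. All results concern exact CI, and the nonzero partial correlations in Thm. 1 can be very small. The leading constants for fixed $k$ remain open.

# Appendix

## A Notation and Proof Roadmap

App. B proves Lem. 1 and Prop. 1. App. C proves Thm. 1. App. D proves Thm. 2 and then deduces Thm. 3.

App. C fixes an integer $m\ge7$, lets an integer $d$ grow, and uses the following parameters.

| Symbol | Value | Role |
|---|---|---|
| $\nu$ | $md$ | number of binary digits |
| $R$ | $2^\nu$ | vertices of the base graph and inputs of the routing network |
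| $r$ | $R/32^d$ | edges in each induced matching |
| $g$ | $\lfloor(1-1/d)r\rfloor$ | words encoded by one matching |
| $b$ | $(m-6)d$ | bits in each word |

## B Proofs of the Cost Criteria and Upper Bounds

*Proof of Lem. 1.* Two worlds give the same reports exactly when $Y_q\oplus Y'_q=t_j\oplus t'_j$ on every edge. Equivalently, one arises from the other by flipping all truths and polarities in a set $S$ of components. Such a pair exists exactly when $B_S\in\Delta(\mathcal F)$. Its relative polarities differ exactly when $S$ is nonempty and proper. This proves item 1. Since $s$ added edges can connect $G$, the cost is at most $s$.

If neither $B_S$ nor its complement lies in $\Delta(\mathcal F)$, connect the components on each side of that split. This uses $s-1$ edges and suffices by item 1. Conversely, fewer than $s$ added edges leave some split uncrossed. If one side of every split lies in $\Delta(\mathcal F)$, item 1 shows that the enlarged graph does not identify relative polarity. ∎

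*Proof of Prop. 1.* Rónyai et al. (2001) prove that $h$ polynomials of degree at most $\delta$ in $p$ variables over a field have at most $\binom{h\delta+p}{p}$ zero patterns. For a regular Gaussian with correlation matrix $\Sigma$, the query $(uv|K)$ holds exactly when $\det\Sigma_{uK,vK}=0$. With $p=\binom n2$, any set of at most $s+1$ queries of order at most $k$ therefore has at most
$$\Pi=\binom{(s+1)(k+1)+p}{p}$$
Gaussian profiles.

A shattered set of size $s$ gives $2^s\le\Pi$. For an audit of size $s$, keep one query from each component. If the audit is fully hidden, its $2^s$ worlds differ by flips of nonempty sets of components. They have distinct profiles on the kept queries, so again $2^s\le\Pi$.

If $\mathsf A_{\rm G}(G)=s$, Lem. 1 assigns a different nonzero Gaussian difference on the kept queries to each of the $2^s-1$ unordered splits. Including zero gives $2^s\le\Pi^2$.

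It remains to solve $2^s\le\Pi^\gamma$ for $\gamma\in\{1,2\}$. We may assume $s\ge p$. Then $(s+1)(k+1)+p\le4ks$, so $\Pi\le(4eks/p)^p$. Writing $x=s/(\gamma p)$ gives $2^x\le22kx$. The function $2^x/x$ increases for $x\ge2$, and
$$2^{\Lambda(k)}=256k\log k>220k\log k\ge22k\Lambda(k).$$
Hence $x<\Lambda(k)$. ∎

## C Proof of Optimal Gaussian Shattering

### C.1 Two known combinatorial tools

A matching is *induced* if the graph has no other edges among its endpoints. The first lemma is the geometric construction of Alon et al. (2013), and the second is due to Beneš (1965). We include proofs for the parameters we need.

**Lemma 2 (Induced matchings).** *For fixed $m$ and $d\to\infty$, there is a graph $H$ with $R$ vertices and $(\frac12-o(1))R^2$ edges whose edge set is partitioned into induced matchings of size $r$.*

*Proof.* Use the vertex set $[2^m]^d$. Let $\mu$ be the mean of $\|x-y\|^2$ for independent uniform vertices $x,y$. Join distinct $x,y$ when $\big|\|x-y\|^2-\mu\big|\le d$. The variance of $\|x-y\|^2$ is at most $d\,2^{4m}$, so Chebyshev's inequality gives $(\frac12-o(1))R^2$ edges.

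Group the edges $xy$ by their sum $x+y$. There are at most $2^dR$ groups, and each is a matching. Two edges in a group *conflict* if an edge of the graph joins them. Label conflicting edges $xy$ and $x'y'$ so that $xy'$ is an edge. The parallelogram law gives
$$\|x-x'\|^2=\tfrac12\big(\|x-y\|^2+\|x'-y'\|^2\big)-\|x-y'\|^2\le2d.$$
The number of $z\in\mathbb Z^d$ with $\|z\|^2\le2d$ is at most
$$\sum_{z\in\mathbb Z^d}e^{2d-\|z\|^2}\le(2e^2)^d<15^d.$$
Within a group, $x'$ determines $y'$. Each edge therefore conflicts with fewer than $2\cdot15^d$ others. Greedy coloring partitions all edges into at most $2\cdot30^dR$ induced matchings.

Cut each matching into pieces of size $r$ and delete the remainder. This deletes at most $2\cdot30^dRr=2(30/32)^dR^2=o(R^2)$ edges, and the pieces remain induced. ∎

**Lemma 3 (Routing).** *There is a graph with $(6\nu+1)R$ vertices, including $R$ inputs and $R$ outputs, in which every bijection from inputs to outputs is realized by vertex-disjoint paths. Each path has $4\nu+1$ vertices, and the only edges among the vertices of these paths are the path edges.*

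*Proof.* We first build a graph with $2\nu+1$ layers of $2^\nu$ vertices and $4\nu2^\nu$ edges, in which every bijection is realized by disjoint paths meeting each layer once. For $\nu=0$, take one vertex.

For the inductive step, take two copies of the previous graph and add new input and output layers, each grouped into pairs. Join both members of the $i$th input pair to the $i$th input of each copy, and do the same for outputs. A bijection defines a 2-regular bipartite multigraph between input pairs and output pairs. Split it into two perfect matchings and route one through each copy.

Finally, subdivide every edge once. This gives the stated vertex counts. Every edge now meets a subdivision vertex, and a subdivision vertex on a path has both of its neighbors on that path. Hence the paths span no extra edges. ∎

### C.2 Shattering disjunctions of equalities

**Lemma 4 (Coding).** *Suppose $1\le g<r$ and $(r-g)2^{-b}\ge\ln(2r^22^b)$. There are vectors $\lambda^{\gamma,j}\in\{0,\dots,g\}^r$, indexed by $(\gamma,j)\in[g]\times[b]$, with the following property. For every $y\in\{0,1\}^{[g]\times[b]}$, some $x\in[r]^r$ satisfies, for all $(\gamma,j)$,*
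$$y_{\gamma j}=1\iff x_i=\lambda_i^{\gamma,j}\text{ for some }i\in[r].$$

*Proof.* Choose independent uniform words $\phi(i,\gamma)\in\{0,1\}^b$ for $i\in[r]$ and $\gamma\in[g]$. Given $y$, join $\gamma$ to $i$ when $\phi(i,\gamma)$ equals the row $y_\gamma$. We claim that for some $\phi$, all these bipartite graphs have a matching that covers $[g]$.

Suppose Hall's condition fails for some $y$. Then, for some $1\le h\le g$, there are $h$ indices $\gamma$, a word for each, and a set of $h-1$ elements of $[r]$ containing all their neighbors. There are at most $(r^22^b)^h$ choices of these objects. Each choice has this property with probability
$$(1-2^{-b})^{h(r-h+1)}\le e^{-h(r-g)2^{-b}}\le(2r^22^b)^{-h}.$$
The total failure probability is at most $\sum_{h=1}^g2^{-h}<1$, which proves the claim.

Fix such a $\phi$ and set $\lambda_i^{\gamma,j}=\gamma\cdot\phi(i,\gamma)_j$. Given $y$, take an injection $\pi:[g]\to[r]$ with $\phi(\pi(\gamma),\gamma)=y_\gamma$. Set $x_{\pi(\gamma)}=\gamma$, and set all other coordinates to $r$. Then $x_i=\lambda_i^{\gamma,j}$ exactly when $i=\pi(\gamma)$ and $y_{\gamma j}=1$. ∎

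### C.3 The covariance matrices

Let $\ell\ge1$ and $n\ge\ell R+8\nu R$. We build a graph with four kinds of vertices.

1. **Data vertices** are the pairs $(\alpha,j)\in V(H)\times[\ell]$. A *data edge* joins $(\alpha,j)$ to $(\alpha',j')$ whenever $\alpha\alpha'\in E(H)$.
2. **Routing vertices** form the graph of Lem. 3, with inputs $p_\alpha$ for $\alpha\in V(H)$ and outputs $o_1,\dots,o_R$. Join $p_\alpha$ to every $(\alpha,j)$.
3. **Hubs** are $h_0,\dots,h_r$. For $i\in[r]$, join $h_{i-1}$ to $o_{2i-1}$ and $h_i$ to $o_{2i}$.
4. **Digit vertices** are $f_{i,\beta}$ for $i\in[r]$ and $0\le\beta<\nu$. Join $f_{i,\beta}$ to $h_{i-1}$ and $h_i$.

Since $r\le R/32$, the last three kinds have at most $8\nu R$ vertices together. Add isolated vertices to reach $n$.

Write each matching of Lem. 2 as $\alpha_1\alpha'_1,\dots,\alpha_r\alpha'_r$. For each $(j,j')\in[\ell]^2$, it has a *lift* consisting of the edges
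$$e_i=\{(\alpha_i,j),(\alpha'_i,j')\},\qquad i\in[r].$$
The $\ell^2|E(H)|/r$ lifts partition the data edges. Each lift is an induced matching whose $2r$ endpoints have distinct first coordinates.

We will use the cofactor identity for an invertible symmetric tridiagonal matrix $C$ of order $L$:
$$(C^{-1})_{1L}=(-1)^{L+1}\frac{\prod_{i<L}C_{i,i+1}}{\det C}.\tag{1}$$

Set $\rho=1/(2n)$ and $L=8\nu+4$. For $\xi\in[0,\rho]$, let $\Gamma(\xi)$ be the symmetric tridiagonal matrix of order $L$ with unit diagonal, middle off-diagonal entry $\xi$, and all other adjacent off-diagonal entries $\rho$. It is positive definite. Since $L$ is even, (1) gives
$$\psi(\xi):=-\rho^2\big(\Gamma(\xi)^{-1}\big)_{1L}=\frac{\rho^L\xi}{\det\Gamma(\xi)}.$$
Thus $\psi$ is continuous, $\psi(0)=0$, and $\psi(\rho)>0$. Put $\eta=\min\{\psi(\rho),\rho^2\}/R$. By the intermediate value theorem, for each $a\in[r]$ there is $\xi_a\in[0,\rho]$ with $\psi(\xi_a)=\eta a$.

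Given a value $x_e\in[r]$ for every data edge, define the symmetric matrix $\Sigma(x)$ as follows.

| Position | Entry |
|---|---|
| diagonal | $1$ |
| data edge $e$ | $\xi_{x_e}$ |
| either edge at $f_{i,\beta}$ | $\sqrt{\eta2^\beta}$ |
| any other edge | $\rho$ |
| nonedge | $0$ |

All off-diagonal entries lie in $[0,1/(2n)]$, so $\Sigma(x)$ is positive definite.

**Lemma 5 (One query evaluates a disjunction).** *For every lift $e_1,\dots,e_r$ and every $\lambda\in\{0,\dots,r\}^r$, there is a set $K$ with $|K|\le\nu R$ such that, for all $x$,*
$$(h_0h_r|K)\text{ holds under }\Sigma(x)\iff x_{e_i}=\lambda_i\text{ for some }i.$$

*Proof.* By Lem. 3, route $p_{\alpha_i}$ to $o_{2i-1}$ and $p_{\alpha'_i}$ to $o_{2i}$, simultaneously for all $i$. Joining the two routes through $e_i$ gives a path
$$P_i:\quad o_{2i-1},\dots,p_{\alpha_i},\ (\alpha_i,j),\ (\alpha'_i,j'),\ p_{\alpha'_i},\dots,o_{2i}.$$
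It has $2(4\nu+1)+2=L$ vertices and middle edge $e_i$.

Let $J$ consist of the vertices of all $P_i$, together with every $f_{i,\beta}$ for which binary digit $\beta$ of $\lambda_i$ is one. Set $K=J\cup\{h_1,\dots,h_{r-1}\}$. This set does not depend on $x$, and $|K|\le r(9\nu+5)\le\nu R$.

The only edges inside $J$ are those of the paths $P_i$. Indeed, the lift is induced, each selected input has exactly one selected data neighbor, the routes span no extra edges, and digit vertices are adjacent only to hubs. Thus $\Sigma_{JJ}$ is block diagonal. It has a block $\Gamma(\xi_{x_{e_i}})$ for each $P_i$ and a block $(1)$ for each selected digit vertex.

Let $U=\{h_0,\dots,h_r\}$. The conditional covariance of the hubs given $J$ is the positive-definite matrix
$$C=I-\Sigma_{UJ}\Sigma_{JJ}^{-1}\Sigma_{JU}.$$
The path $P_i$ and the vertices $f_{i,\beta}$ are adjacent to no hubs except $h_{i-1}$ and $h_i$. Therefore $C$ is tridiagonal, with
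$$C_{h_{i-1}h_i}=\psi(\xi_{x_{e_i}})-\sum_{\beta:\,f_{i,\beta}\in J}\eta2^\beta=\eta\,(x_{e_i}-\lambda_i).$$
The statement $(h_0h_r|K)$ holds exactly when $(C^{-1})_{h_0h_r}=0$. By (1), this is equivalent to $\prod_i(x_{e_i}-\lambda_i)=0$. ∎

### C.4 Counting the shattered queries

*Proof of Thm. 1.* The upper bound follows from Prop. 1.

For the lower bound, fix $m\ge7$ and let $k\to\infty$. Choose the largest $d$ for which $\nu^2R\le k$. Then $d\to\infty$. Also $\nu=(1-o(1))\log k$, because $k<(\nu+m)^22^{\nu+m}$. For any $n\ge k+2$, set $\ell=\lfloor n/R\rfloor-8\nu$. Then
$$\ell R\ge n-9\nu R\ge(1-9/\nu)\,n.$$
Lem. 4 applies for large $d$, since $(r-g)2^{-b}\ge2^d/d$ while $\ln(2r^22^b)\le1+3md$.

For every lift and every vector $\lambda^{\gamma,j}$, take the query of Lem. 5. These queries have endpoints $h_0,h_r$ and order at most $k$. By Lems. 4 and 5, the values stored on one lift can prescribe its $gb$ answers arbitrarily, whatever is stored elsewhere. The lifts are edge-disjoint, so all answers can be prescribed simultaneously.

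The queries are therefore distinct and shattered. Their number is
$$\frac{\ell^2|E(H)|}{r}\,gb=(\ell R)^2\cdot\frac{|E(H)|}{R^2}\cdot\frac gr\cdot\Big(1-\frac6m\Big)\nu\ \ge\ \Big(\frac12-\frac3m-o(1)\Big)n^2\log k.$$
The error term depends only on $m$ and $k$. Choose $m$ with $3/m<\varepsilon/2$, and then take $k$ large. ∎

## D Proofs of Three-Query Rigidity and Total Separation

### D.1 Graphical preliminaries

D-separation satisfies symmetry, decomposition, weak union, contraction, composition, and weak transitivity (Pearl, 1988, Sec. 3.3). We use two consequences. In both, the variables and sets involved are disjoint.

**(R1)** If $(ua|K)$ holds for every $a\in S$, then $(uv|K)$ and $(uv|KS)$ have the same value. The same is true if $(va|K)$ holds for every $a\in S$.

**(R2)** If $(uv|K)$ and $(uv|Ka)$ hold, then $(ua|K)$ or $(va|K)$ holds.

Rule (R2) is weak transitivity. For (R1), composition gives $u\perp\!\!\!\perp S\mid K$. Given this, $(uv|K)$ implies $u\perp\!\!\!\perp vS\mid K$ by composition, and $(uv|KS)$ implies it by contraction. That statement implies both, by decomposition and weak union.

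The next lemma extends the DAG case of Lem. 3 of Anonymous (2027) to an arbitrary base set $K$.

**Lemma 6 (No parity square).** *In a DAG, the values of $(uv|K),(uv|Ka),(uv|Ka'),(uv|Kaa')$ are neither $0110$ nor $1001$.*

*Proof.* Let $\operatorname{An}(\cdot)$ denote the set of ancestors, including the vertices themselves. The statement $(uv|S)$ holds exactly when $S$ separates $u$ from $v$ in the moral graph of the subgraph induced by $\operatorname{An}(uvS)$ (Lauritzen et al., 1990). This has two consequences for $a\notin uvS$.

- If $a\in\operatorname{An}(uvS)$, adding $a$ leaves the moral graph unchanged. Hence $(uv|S)$ implies $(uv|Sa)$.
- If $a\notin\operatorname{An}(uvS)$, a path avoiding $S$ in that moral graph also avoids $a$ and persists in the larger moral graph. Hence $(uv|Sa)$ implies $(uv|S)$.

In pattern $0110$, the first two values force $a\in\operatorname{An}(uvK)$. Then $(uv|Ka')$ implies $(uv|Kaa')$, a contradiction.

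In pattern $1001$, the first two values force $a\notin\operatorname{An}(uvK)$, and the last two force $a\in\operatorname{An}(uvKa')$. So $a$ is an ancestor of $a'$. By symmetry, $a'$ is an ancestor of $a$, contradicting acyclicity. ∎

### D.2 Excluding both differences

*Proof of Thm. 2.* Write $M$ and $N$ for the block and its guard.

Suppose two profiles differ on all of $M$ and agree on $N$. By pigeonhole, there are $i<j$ such that $(uv|Ka_i)$ and $(uv|Ka_j)$ hold in one profile $Y$ and fail in the other profile $Y'$.

If the shared statement $(uv|K)$ held, (R2) in $Y$ would give $(ua_i|K)$ or $(va_i|K)$. These statements are shared, so (R1) would give $(uv|Ka_i)$ in $Y'$, which is false.

If the shared statement $(uv|Ka_ia_j)$ held, (R2) in $Y$ with base $Ka_i$ would give $(ua_j|Ka_i)$ or $(va_j|Ka_i)$. These are also shared, so (R1) would again give $(uv|Ka_i)$ in $Y'$.

Both shared statements therefore fail. Then $Y$ has pattern $0110$, contrary to Lem. 6.

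Now suppose two profiles agree on $M$ and differ on all of $N$. Choose $i<j$ such that $(uv|Ka_i)$ and $(uv|Ka_j)$ have the same value $z$. Let $Y$ be the profile in which $(uv|K)$ has value $1-z$, and let $Y'$ be the other.

By (R1), both $(ua_i|K)$ and $(ua_j|K)$ fail in $Y$, so both hold in $Y'$. By (R1) again, $(uv|K)$ and $(uv|Ka_ia_j)$ have equal values in $Y'$. Both statements flip, so they also have equal values in $Y$. Thus $Y$ has pattern $(1-z,z,z,1-z)$, contrary to Lem. 6. ∎

### D.3 Star audits and the Gaussian lower bound

**Lemma 7 (Star audits).** *The star audit of $s$ base queries has size $s$ and zero DAG cost. If every union of satellite blocks lies in $\Delta(\mathcal F_{\rm G})$, it is a total separation. If every such union, including the empty one, lies in $\mathcal F_{\rm G}$, it is a fully hidden total separation.*

*Proof.* A satellite query has no $a_i$ as an endpoint and exactly one $a_i$ in its conditioning set. It determines its base query, and no guard query has this form. Hence the center and the satellites form $s+1$ components.

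A nonempty proper set of components separates some satellite from the center. On that satellite's nineteen queries, the corresponding flip is its block or its guard. Thm. 2 excludes both, so the DAG cost is zero by Lem. 1.

One side of every split consists only of satellites. The second claim therefore follows from Lem. 1.

Under the last hypothesis, every union of satellite blocks is a difference with the empty profile, so the audit is a total separation. Take any such union as the true profile, and give polarity one to exactly its satellites. All $2^s$ resulting worlds produce the all-zero report, and their relative polarities are distinct. ∎

*Proof of Thm. 3.* The upper bounds follow from Prop. 1.

Apply Thm. 1 with $n-4$ variables and order $k-4$. This gives shattered queries $(uv|K_1),\dots,(uv|K_D)$ with $D\ge(\frac12-o(1))n^2\log k$, uniformly in $n\ge k+2$. Add four variables $a_1,a_2,a_3,w$, and put
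$$K_{j,0}=K_j,\qquad K_{j,1}=K_jw.$$
Consider the star audit of the $2D$ base queries $(uv|K_{j,\omega})$. All its queries have order at most $k$.

Fix $I\subseteq[D]$ and $\iota\in\{0,1\}$. Choose a regular Gaussian $X$ on the original variables, with unit variances, such that
$$z_j:=\operatorname{Cov}(X_u,X_v\mid X_{K_j})$$
vanishes exactly for $j\in I$. The conditional covariance matrix of $(X_u,X_v)$ is positive definite with diagonal entries at most one, so $|z_j|<1$.

Let $Z_0,\dots,Z_4$ be independent standard normals, independent of $X$. Define $\tilde X_{a_i}=Z_i$ for $i=1,2,3$, define $\tilde X_w=Z_4$, and set
$$\tilde X_u=X_u+Z_1+Z_2+Z_3+2Z_4+\sqrt{6-4\iota}\,Z_0,$$
$$\tilde X_v=X_v+Z_1+Z_2+Z_3+2Z_4-\sqrt{6-4\iota}\,Z_0.$$
Leave the other variables unchanged. Without the $Z_0$ terms, $\tilde X$ is an invertible linear image of $(X,Z_1,\dots,Z_4)$. Those terms add a positive-semidefinite matrix to the covariance, so $\tilde X$ is regular.

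For $S\subseteq\{a_1,a_2,a_3\}$,
$$\begin{aligned}\operatorname{Cov}(\tilde X_u,\tilde X_v\mid\tilde X_{K_{j,\omega}S})&=z_j+(3-|S|)+4(1-\omega)-(6-4\iota)\\&=z_j+(1-|S|)+4(\iota-\omega).\end{aligned}$$
Since $|z_j|<1$ and $-2\le1-|S|\le1$, this vanishes exactly when $z_j=0$, $|S|=1$, and $\omega=\iota$. Every guard query with an endpoint $a_i$ has conditional covariance one. The profile of $\tilde X$ on the audit is therefore
$$Y_{I,\iota}=\bigcup_{j\in I}M(uv|K_{j,\iota}).$$

Every union of satellite blocks has the form $Y_{I,0}\oplus Y_{I',1}$. Lem. 7 gives $\mathsf T(n,k)\ge2D$.

In the star audit of the $D$ base queries with $\omega=0$, every union of satellite blocks is itself a Gaussian profile. Lem. 7 gives $\mathsf T^*(n,k)\ge D$.

In both audits, each base query contributes three satellite queries and at most sixteen central queries. ∎
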